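# On-Line Learning with Restricted Training Sets of Arbitrary Structure: a Cavity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line learning from $p$ examples that are presented repeatedly, one at a time. The joint law of pattern and label is arbitrary, apart from bounds on the length of a pattern and on the second and fourth moments of its projections. The components of a pattern need not be independent, its projections need not be Gaussian, and its quadratic forms need not concentrate. For every bounded smooth learning rule we prove that the dynamics reduces to an effective single pattern process, whose noise and retarded self-interaction depend on the pattern through two deterministic matrices. These matrices and the mean weight vector solve closed equations uniquely. On bounded time intervals the error is an explicit power of $p$, equal to $p^{-1/4+\varepsilon}$ for bounded fourth moments, whatever the dimension. Lipschitz rules follow by approximation. The equations of Heimel and Coolen are the special case of uniform binary patterns. Examples show that neither the pattern dependence nor the fourth moment condition can be dropped.

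## 1. Introduction

A quarter of a century has passed since Heimel and Coolen [1] reduced on-line learning from $p=\alpha N$ recycled random binary patterns to a process for one pattern. Its local field is the sum of a teacher term, a coloured Gaussian noise and a retarded self-interaction acting at Poisson times. Three scalar functions $R$, $D$ and $G$ close the equations. Their generating functional calculation, like the cavity treatment of batch learning in [2], was not rigorous. Proofs came later for gradient flow [3], for extensive batches of Gaussian data [4], for first order methods on matrices with independent entries [5], and for a diffusion approximation of on-line learning [6]. The closest result to ours is that of Fan and Wang [7], who proved the Poisson-driven equations for smooth rules, multi-index teachers and isotropic patterns with independent components.

All these proofs need patterns that are Gaussian or have independent components. Dependent components are better understood in the statics of convex risk minimization, where Gaussian equivalence is known to fail in some models [8]. For concentrated data, and under further assumptions, Yaakoubi et al. [9] describe the test field as a projection on the mean weight vector plus an independent Gaussian; see also [10]. In elliptical models the self-interaction depends on the length of the pattern [11]. Even for the spectrum of a sample covariance matrix, the customary substitute for independence is that quadratic forms in a pattern concentrate [12].

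Here we solve the non-linear on-line dynamics without any such structure and without a model for the teacher. The new feature is that the order parameters are a vector $m(t)$ and two matrices $G(t,s)$ and $D(t,s)$. A normalized pattern $v$ feels the signal $v\cdot m$, a Gaussian noise of covariance $v^TDv$, and a self-interaction $v^TGv$. The last two can vary by order one between patterns of equal length.

Section 2 defines the model. In section 3 we compute the effect of adding one example, and derive approximate equations for the mean, the response and the fluctuations of the weights. Section 4 contains the closed equations and the main theorem, whose statement can be read directly after section 2. It then treats weight decay and Lipschitz rules, recovers the equations of [1], and tests the hypotheses on two solvable examples.

## 2. Definitions

The training set consists of $p$ independent copies $(v^\mu,y^\mu)$ of an example $(v,y)$. The vector $v\in\mathbb R^N$ is the normalized pattern, $\xi/\sqrt N$ in the notation of [1]. The label $y$ lies in any measurable space, and may contain $v$ itself. The law of $(v,y)$ may depend on $p$. We assume only that, for constants $K\ge1$ and $0<\beta\le1$ and all unit vectors $u$,

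$$|v|\le1,\qquad p\,\mathbb E(u\cdot v)^2\le K,\qquad p\,\mathbb E(u\cdot v)^4\le K\delta^2,\qquad \delta\equiv p^{-\beta/2}.\tag{1}$$

No relation between $N$ and $p$ is required, and any other constant bound on $|v|$ can be scaled into the learning rule. If $p=\alpha N$ and $|\xi|^2\le N$, then (1) holds with $\beta=q/2-1$ as soon as $\sup_u\mathbb E|u\cdot\xi|^q$ is bounded for some $q\in(2,4]$.

Time is measured in epochs. Example $\mu$ is presented at the points of its *clock* $k^\mu\subset[0,T]$, a Poisson process of rate one independent of everything else. The student's weights are

$$\sigma(t)=\sum_\mu v^\mu\sum_{s\in k^\mu,\ s<t}F\big(s,v^\mu\cdot\sigma(s),y^\mu\big).\tag{2}$$

The rule $F(t,x,y)$ includes the learning rate. It is measurable, and its $x$-derivatives $F,F',\dots,F''''$ are continuous in $x$ and bounded by $K$. It need not be monotone in $x$ or continuous in $y$. Discrete steps, weight decay and non-zero initial weights are reduced to (2) in section 4.1.

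Fix times $t_1,\dots,t_\ell$ and a *test function* $\varphi(x_1,\dots,x_\ell,y)$ with the same smoothness as $F$. Performance on the training set and on a fresh example is measured by

$$E_{\rm tr}=\frac1p\sum_\mu\varphi\big((v^\mu\cdot\sigma(t_i))_i,y^\mu\big),\qquad E_{\rm gen}=\mathbb E_{v,y}\,\varphi\big((v\cdot\sigma(t_i))_i,y\big).$$

We write $\langle\cdot\rangle$ for the average over a fresh example and its clock $k$, and $\kappa=|k|$. The symbol $\langle\cdot\rangle_s$ means that the point $s$ has been added to $k$. Mecke's formula for the Poisson process reads $\langle\sum_{s\in k}\psi_s\rangle=\int\langle\psi_s\rangle_s\,ds$.

Constants $C$ depend only on $K,\beta,T,\ell$, and $p$ may be taken large. We write $a\lesssim b$ if $a\le C_\varepsilon p^\varepsilon b$ for every $\varepsilon>0$. The norm $|\cdot|$ is Euclidean for vectors and Frobenius for matrices and tensors; $|\cdot|_4$ is the $\ell^4$ norm and $\|\cdot\|$ the operator norm. We write $X=O_2(a)$ if $\mathbb E|X|^2\lesssim a^2$. All estimates are uniform in their deterministic time arguments.

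The letter $B$ denotes any non-negative random variable with $(\mathbb EB^q)^{1/q}\lesssim1$ for each fixed $q$, for instance $C^{1+\kappa}$. This class is closed under sums, products and conditional expectations. If $|X|\le p^CB$ and $X=O_2(a)$ with $a\ge1/p$, then $BX=O_2(a)$, as one sees by splitting at $B=p^\varepsilon$. All error terms below obey such a polynomial bound.

For a deterministic matrix $A$, a deterministic matrix $Q$ with $n$ rows, and a random scalar or vector $e$, assumption (1) gives

$$p\,\mathbb E|Av|^2\le K|A|^2,\qquad |p\,\mathbb E\,ve^T|^2\le Kp\,\mathbb E|e|^2,\qquad \mathbb E|Qv|_4^4\le K\delta^2\frac np\|Q\|^4.\tag{3}$$

The second inequality is the dual of the first. We also use the Efron–Stein inequality in the following form. Let $X$ be a symmetric, possibly vector-valued function of at most $p$ examples and their clocks, and let $X^-$ not depend on the last of them. Then

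$$\mathbb E|X-\mathbb EX|^2\le p\,\mathbb E|X-X^-|^2.\tag{4}$$

## 3. The cavity analysis

### 3.1. Stability

We first bound $S=\sum_\mu v^\mu v^{\mu T}$. For bounded moments of order $q>2$ a bound of this kind is due to Tikhomirov [13]. To work under (1) we adapt the barrier method of [14, 15].

**Lemma 1.** *There is a constant $C_0$ with $\mathbb P(\|S\|>C_0)\le C/p$. Moreover $\mathbb Ee^{\theta\|S\|}\le C_\theta$ for every $\theta>0$.*

*Proof.* Let $S_i$ be the sum of the first $i$ terms of $S$. Put $b_i=b(1+i/p)$, with $b$ a large constant, and $R_i=(b_i-S_i)^{-1}$. In step $i+1$ write $v=v^{i+1}$ and $R=(b_{i+1}-S_i)^{-1}$. The step *fails* if $\|R_i\|>1/\delta$ or $v^TRv>1/2$. Before the first failure we have $S_i<b_i$ and

$$R_{i+1}=R+\frac{Rvv^TR}{1-v^TRv},\qquad R_i\ge R+\frac bpR^2.$$

We use two potentials, both set to zero from the first failure onwards.

The first is $\Phi_i=\operatorname{tr}(R_i^q-b_i^{-q}I)$, with a fixed integer $q\ge4/\beta$. In the expansion of $\operatorname{tr}R_{i+1}^q$, a term with $j\ge1$ rank-one factors is at most $2^j\prod_{l=1}^jv^TR^{1+n_l}v$, where $\sum_l n_l=q$. By Hölder's inequality the product is at most $(v^TRv)^{j-1}v^TR^{q+1}v$. Adding $v$ therefore raises the potential by at most $2^{q+1}v^TR^{q+1}v$. The mean of this is at most

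$$2^{q+1}\big(b^{-q-1}+K\Theta/p\big),\qquad\Theta=\operatorname{tr}(R^{q+1}-b_{i+1}^{-q-1}I).$$

Moving the barrier lowers the potential by at least $qb\Theta/p$. For $b\ge2^{q+1}K$, the sequence $\Phi_i+p-i$ is thus a non-negative supermartingale. A failure of the first kind requires $\Phi_i\ge p^2-1$ for some $i$, which has probability at most $C/p$.

The second potential is $(u^TR_iu)^\nu$, where $0<|u|\le1$ and $\nu=\lfloor\log_2(1/\delta)\rfloor$. Suppose $\|R_i\|\le1/\delta$, and put $Y=u^TRu$ and $\lambda=|Ru|^2/Y\le1/\delta$. Then $(u^TR_iu)^\nu\ge Y^\nu(1+\nu b\lambda/p)$. If the step succeeds, $u^TR_{i+1}u\le Y(1+J)$ with $J=2(u^TRv)^2/Y\le1$. For such $J$ we have $(1+J)^\nu\le1+\nu J+2^\nu J^2$, and (1) gives

$$\mathbb E(\nu J+2^\nu J^2)\le\frac{2K\nu\lambda}p+\frac{4K\delta\lambda^2}p\le\frac{6K\nu\lambda}p.$$

For $b\ge6K$ this potential is a supermartingale, with mean at most $b^{-\nu}$. Now take $u=v^{i+1}$, which is independent of $R_i$. The probability that the first failure occurs in step $i+1$ and is of the second kind is at most $(2/b)^\nu\le p^{-2}$, for large $b$. This proves the first claim with $C_0=2b$.

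By the Golden–Thompson inequality,
$$\operatorname{tr}e^{\theta S_{i+1}}\le\operatorname{tr}e^{\theta S_i}+(e^\theta-1)\,v^Te^{\theta S_i}v.$$
The last quadratic form has conditional mean at most $1+(K/p)\operatorname{tr}(e^{\theta S_i}-I)$. Hence $\mathbb E\operatorname{tr}(e^{\theta S}-I)\le C_\theta p$ for every $\theta$. The second claim follows from the first by Cauchy–Schwarz. ∎

Consider a system of at most $p$ examples. List its presentations in order, with times $r_1<\dots<r_n$ and patterns $v_1,\dots,v_n$; note that $n\le Bp$. Let $V$ have rows $v_j^T$, and let $L$ be the strictly lower triangular part of $VV^T$. A matrix $A=\operatorname{diag}(a_j)$ is *causal* if $|a_j|\le C$ and $a_j$ is determined by the examples, the first $j$ presentations, and randomness independent of the system.

**Lemma 2.** *For causal $A$, the matrices $V$, $(I-LA)^{-1}L$, $(I-LA)^{-1}$ and $(I-AL)^{-1}$ have operator norm at most $B$. For deterministic $u$, the time-ordered product obeys*
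$$\mathbb E\Big|\prod_{s<r_j<t}(I+a_jv_jv_j^T)\,u\Big|^2\le C|u|^2.$$

*Proof.* For $\theta\in\mathbb R^n$ define
$$w_0=0,\qquad e_j=v_j\cdot w_{j-1},\qquad w_j=w_{j-1}+v_j(a_je_j+\theta_j).$$
Then $e=(I-LA)^{-1}L\theta$, and $w_n=V^T\theta$ when $A=0$. Let $X_j$ be the linear map $\theta\mapsto(w_j,e_1,\dots,e_j,0,\dots)\in\mathbb R^N\oplus\ell^2$, and let $Y_j=I+X_jX_j^T$.

Write $Y=Y_{j-1}$, $v=v_j$ and $c=a_jv+\iota$, where $\iota$ is the $j$th basis vector of $\ell^2$. Then $Y\iota=\iota$, $\iota\perp v$, and

$$Y_j=Y+cv^T(Y-I)+(Y-I)vc^T+\big(v^T(Y-I)v\big)cc^T+vv^T.$$

For an integer $q$, the difference $\operatorname{tr}(Y_j^q-Y^q)$ is therefore a bounded linear combination of products of numbers $v^TY^iv$, whose exponents add up to at most $q$. Since $|v|\le1$, each factor is at most $(1+v^TY^qv)^{i/q}$. The difference is thus at most $C_q(2+v^T(Y^q-I)v)$.

Each example is presented at rate one. Conditionally on the examples, $\Phi=p+\operatorname{tr}(Y^q-I)$ therefore has drift at most $C_q(2+\|S\|)\Phi$. Gronwall's inequality and Lemma 1 give $\mathbb E\|X_n\|^{2q}\le C_qp$ for every $q$, which bounds the first two matrices. The other two are $I+(I-LA)^{-1}LA$ and $I+A(I-LA)^{-1}L$.

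Finally, $|(I+avv^T)w|^2\le|w|^2+C(v\cdot w)^2$. The squared norm in the last claim therefore has drift at most $C\|S\|$ times itself, and Lemma 1 applies again. ∎

### 3.2. Adding one pattern

Let $\mathbf x=(v_j\cdot\sigma(r_j))_j$, so that $\mathbf x=LF(\mathbf x)$ with $F$ acting componentwise. From now on $A=\operatorname{diag}F'(\mathbf x)$. For $t>s$ the response of the weights is

$$\mathcal G(t,s)=\prod_{s<r_j<t}(I+a_jv_jv_j^T)=I+V_{<t}^TAQ_s,\qquad Q_s=(I-LA)^{-1}V_{>s}.$$

Here $V_{<t}$ and $V_{>s}$ keep the rows of $V$ with the indicated times and have zeros elsewhere. All response kernels are set to zero for $t\le s$. By Lemma 2,
$$\sup_{t,s}\|\mathcal G(t,s)\|\le B,\qquad\|\mathbb E\mathcal G(t,s)\|\le C,\qquad\sup_t|\sigma(t)|\le B\sqrt p.$$

Take a system of at most $p-1$ examples and add an independent example $(v,y)$ with clock $k$. A superscript $+$ refers to the enlarged system. Put $\vartheta=\sigma^+-\sigma$ and $x^+(t)=v\cdot\sigma^+(t)$. Let $f_s^+$ and $a_s^+$ be the values of $F$ and $F'$ at $(s,x^+(s),y)$.

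**Lemma 3.** *(a) We have $\sup_t|\vartheta(t)|\le B$, $\ \sup_{t,s}|\mathcal G^+-\mathcal G|\le B$, and*
$$\sup_t\Big|\vartheta(t)-\sum_{s\in k}\mathcal G(t,s)vf_s^+\Big|=O_2(\delta).$$

*(b) Simultaneously for all $t\in k$,*
$$v^T\mathcal G^+(t,s)=v^T\mathcal G(t,s)+\sum_{r\in k}\big(v^T\mathcal G(t,r)v\big)\,a_r^+\,v^T\mathcal G^+(r,s)+O_2(\delta).$$

*(c) If $u$ is an independent copy of $v$, and $H$ is deterministic with $\|H\|\le C$, then*
$$u^T\big(\mathcal G(t,s)-\mathbb E\mathcal G(t,s)\big)Hu=O_2(\delta).$$

*Proof.* The change $e$ in the old fields, and its linearization $e^\circ$, satisfy

$$e=L[F(\mathbf x+e)-F(\mathbf x)]+\sum_{s\in k}f_s^+V_{>s}v,\qquad e^\circ=\sum_{s\in k}f_s^+Q_sv.$$

Given $k$, the matrices $Q_s$ are independent of $v$. Since $|f_s^+|\le K$, (3) gives $|e^\circ|_4^2=O_2(\delta)$. Also $|e^\circ|\le B$. Subtracting the two equations,
$$e-e^\circ=L\tilde A(e-e^\circ)+L\rho,\qquad\rho=F(\mathbf x+e^\circ)-F(\mathbf x)-Ae^\circ.$$
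Here $\tilde A$ is a causal matrix of difference quotients, and $|\rho|\le K|e^\circ|_4^2$. Lemma 2 gives $e-e^\circ=O_2(\delta)$ and $|e|\le B$, and hence $|e|_4^2=O_2(\delta)$. The claims about $\vartheta$ follow from
$$\vartheta(t)=v\sum_{s\in k,\,s<t}f_s^++V_{<t}^T[F(\mathbf x+e)-F(\mathbf x)],$$
because the bracket equals $Ae^\circ+O_2(\delta)$.

Let $d=F'(\mathbf x+e)-F'(\mathbf x)$. With products of vectors taken componentwise,
$$|d|\le B,\qquad|d|_4^2=O_2(\delta),\qquad d=F''(\mathbf x)e^\circ+O_2(\delta).$$
Define $\mathcal G^\circ$ and $Q_s^\circ$ like $\mathcal G$ and $Q_s$, but with the causal matrix $A+\operatorname{diag}d$. Put $P_t^T=V_{<t}^T(I-AL)^{-1}$. The resolvent identity and Duhamel's formula give

$$\mathcal G^\circ(t,s)-\mathcal G(t,s)=P_t^T(\operatorname{diag}d)\,Q_s^\circ,\tag{5}$$

$$\mathcal G^+(t,s)-\mathcal G^\circ(t,s)=\sum_{r\in k}\mathcal G^\circ(t,r)v\,a_r^+\,v^T\mathcal G^+(r,s).\tag{6}$$

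Both have Frobenius norm at most $B$, which completes (a). By (3),
$$|v^T(\mathcal G^\circ-\mathcal G)(t,s)|\le B|P_tv|_4|d|_4=O_2(\delta),$$
simultaneously for $t\in k$ and all $s$. Multiplying (6) by $v^T$ then gives (b).

For (c), by (4) at fixed $u$, it suffices to show that $u^T(\mathcal G^+-\mathcal G)Hu=O_2(\delta/\sqrt p)$ for every size of the system. Each term of (6) contributes $(u\cdot w_1)(u\cdot w_2)$, with $w_1,w_2$ independent of $u$ and of norm at most $B$. This has the required size by (1).

In (5), any matrix error $O_2(\delta)$ is harmless by (3). We have
$$Q_s^\circ-Q_s=(I-LA)^{-1}L(\operatorname{diag}d)Q_s^\circ,\qquad|(\operatorname{diag}d)X(\operatorname{diag}d)|\le\|X\|\,|d|_4^2$$
for any $X$. So we may replace $Q_s^\circ$ by $Q_s$, and then $d$ by $F''(\mathbf x)e^\circ$. What remains is $c\cdot e^\circ$, where
$$c=F''(\mathbf x)\,(P_tu)\,(Q_sHu).$$
The vector $c$ is $O_2(\delta)$ by (3), and it is independent of $(v,k)$. Therefore $|c\cdot e^\circ|\le K\sum_{r\in k}|c\cdot Q_rv|=O_2(\delta/\sqrt p)$. ∎

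### 3.3. Pattern average

Given an example, a clock, a function $h$ and a kernel $g$ vanishing for $t\le s$, consider the finite recursion

$$x(t)=h(t)+\sum_{s\in k}g(t,s)f_s,\qquad f_s=F(s,x(s),y),\qquad U(t)=\sum_{s\in k,\,s<t}f_s.\tag{7}$$

Write $\partial_s=\partial/\partial h(s)$. We call $\psi$ *regular* if it is one of $f_s$, $U(t)$, $\partial_sU(t)$, a product of two of these, or a test function of the $x(t_i)$ or of the $h(t_i)$. A regular function involves $h$ and $g$ at no more than $\kappa+\ell$ times. If $|g|\le C$, its derivatives of orders zero to three in these values are bounded by $C^{1+\kappa}$. Indeed, the derivatives of $x$ of a given order solve a triangular linear system with bounded coefficients, driven by products of lower derivatives.

For the rest of section 3, $\sigma$ and $\mathcal G$ belong to the first $p-1$ examples, so that $\sigma^+$ is the full system. Put $\bar m=\mathbb E\sigma$ and $\bar G=\mathbb E\mathcal G$, and run (7) with
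$$h=v\cdot\sigma,\qquad g=v^T\bar Gv.$$
This $g$ is bounded by a constant. By Lemma 3(a,c), $x^+$ solves the same recursion with $h$ perturbed by $O_2(\delta)$ at the relevant times. Hence, for fixed $t$ and simultaneously for $t,s\in k$,

$$x^+(t)-x(t),\quad f_s^+-f_s,\quad U^+(t)-U(t)\ =\ O_2(\delta),\tag{8}$$

where $U^+(t)=\sum_{s\in k,\,s<t}f_s^+$. Averaging over the new example at fixed $\sigma$, define
$$M^\sigma(t,s)=p\langle vv^T\partial_sU(t)\rangle_s,\qquad\Lambda^\sigma(s,t)=p\langle vv^Tf_sU(t)\rangle_s,\qquad\bar M=\mathbb EM^\sigma.$$
These matrices have operator norm at most $C$.

**Lemma 4.** *Each of the following relations holds up to an error $O_2(\sqrt{p\delta})$:*

*(a) $M^\sigma=\bar M$ and $\Lambda^\sigma=\mathbb E\Lambda^\sigma$;*

*(b) $p\langle vU(t)\rangle=\bar m(t)+\int_0^t\bar M(t,s)(\sigma-\bar m)(s)\,ds$;*

*(c) $\bar G(t,s)=I+\int_s^t\bar M(t,r)\bar G(r,s)\,dr$ for $t>s$.*

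*Proof.* Remove from $\sigma$ its last example, with pattern $\hat v$ and clock $\hat k$, to obtain $\sigma^-$ and $\mathcal G^-$. The kernel $g$ is kept fixed. By Lemma 3(a), uniformly in $s$,

$$\hat\vartheta(s)\equiv\sigma(s)-\sigma^-(s)=\sum_{r\in\hat k}\mathcal G^-(s,r)\hat v\hat f_r+O_2(\delta),\qquad|\hat f_r|\le K.\tag{9}$$

Between $\sigma^-$ and $\sigma$, a regular $\psi$ changes by $\sum_s\partial_s\psi\;v\cdot\hat\vartheta(s)+\rho$, with derivatives taken at $\sigma^-$. By (1), $p\langle\rho^2\rangle\le B\delta^2$. By (3), the remainder contributes $O_2(\delta)$ to both $p\langle v\psi\rangle$ and $p\langle vv^T\psi\rangle$. So does the error term in (9). The total change of either average is at most $B$.

(a) Up to these errors, $p\langle vv^T\psi\rangle$ changes by
$$\sum_{r\in\hat k}\hat f_r\,p\langle vv^T(w_r\cdot\hat v)\rangle,\qquad w_r=\sum_s\partial_s\psi\;\mathcal G^-(s,r)^Tv.$$
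Let a tilde denote a second independent example and clock. The key estimate is that third order tensors are small:

$$|p\langle v\otimes v\otimes w_r\rangle|^2=p^2\langle(v\cdot\tilde v)^2\,w_r\cdot\tilde w_r\rangle\le p^2\Big(\frac{K\delta^2}p\Big)^{1/2}\Big(\frac Bp\Big)^{1/2}\le Bp\delta.$$

Here we used Cauchy–Schwarz, bounded the derivatives of $\psi$ by $C^{1+\kappa}$, and applied (1) at fixed clocks. The tensor is independent of $\hat v$, so by (3) the change is $O_2(\sqrt\delta)$. The same holds with a point added to $k$. Now apply (4).

(b) By Mecke's formula, the vector $p\langle vU(t)\rangle-\int\bar M(t,s)\sigma(s)ds$ changes by
$$\int_0^t(M^{\sigma^-}-\bar M)(t,s)\,\hat\vartheta(s)\,ds+O_2(\delta).$$
The matrix $M^{\sigma^-}-\bar M$ is bounded in operator norm and independent of $(\hat v,\hat k)$. It is $O_2(\sqrt{p\delta})$ by (a) and the bound $|M^\sigma-M^{\sigma^-}|\le B$. By (9) and (3) the change is $O_2(\sqrt\delta)$, so (4) bounds the fluctuation of the vector. It remains to identify the mean. Exchangeability gives $\mathbb E\sigma^+(t)=p\,\mathbb E\,vU^+(t)$, and then (8) and (3) give $|\bar m(t)-\mathbb E\,p\langle vU(t)\rangle|\lesssim\delta\sqrt p$.

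(c) Put $b_r=v^T\mathcal G^+(r,s)$. Summing the increments of $\mathcal G^+$ and using exchangeability,
$$\mathbb E\mathcal G^+(t,s)=I+p\,\mathbb E\,v\sum_{r\in k,\,r<t}a_r^+b_r.$$
By Lemma 3(b,c) and (8), for $r\in k$,
$$b_r=v^T\mathcal G(r,s)+\sum_{r'\in k}g(r,r')F'(r',x(r'),y)\,b_{r'}+O_2(\delta).$$
This is the linearization of (7). Consequently
$$\sum_{r\in k,\,r<t}a_r^+b_r=\sum_{r\in k}\partial_rU(t)\,v^T\mathcal G(r,s)+O_2(\delta).$$
By (3) and Mecke's formula, $\mathbb E\mathcal G^+(t,s)$ equals $I+\mathbb E\int M^\sigma(t,r)\mathcal G(r,s)dr$ up to $O_2(\delta\sqrt p)$. Part (a) and Lemma 3(a) finish the proof. ∎

### 3.4. Weight average

Let $\tilde G$ solve the equation in Lemma 4(c) exactly. By Gronwall's inequality, $\|\tilde G\|\le C$ and $|\tilde G-\bar G|\lesssim\sqrt{p\delta}$. Define
$$\tilde\Delta(t)=\sum_{s\in k}\tilde G(t,s)vf_s,\qquad\bar D(t,t')=\mathbb E\,p\langle\tilde\Delta(t)\tilde\Delta(t')^T\rangle.$$
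Viewing $\bar M$ as a Volterra operator, we have $(I-\bar M)\tilde\Delta=vU$.

We now show that the weights fluctuate like Gaussian variables in the direction of a typical pattern. We use Stein's method, which Chatterjee [16] applied to local fields in spin glasses.

**Lemma 5.** *Let $u$ be an independent copy of $v$ and $\zeta(t)=u\cdot(\sigma-\bar m)(t)$. Fix times $t,t_1,\dots,t_j$. For every $\phi:\mathbb R^j\to\mathbb R$ whose derivatives of orders zero to two are bounded by one,*
$$\Big|\mathbb E_\sigma[\zeta(t)\phi]-\sum_iu^T\bar D(t,t_i)u\;\mathbb E_\sigma\partial_i\phi\Big|\le j^2\epsilon(u),$$
*where $\phi$ is evaluated at $(\zeta(t_i))_i$. The function $\epsilon$ does not depend on $\phi$, and $\epsilon(u)=O_2(\sqrt\delta)$ uniformly in $j$.*

*Proof.* Expectations are taken at fixed $u$. Every error below is bounded by a function of $u$ that does not involve $\phi$, and its size is measured after averaging over $u$. Let $\phi^+$ be $\phi$ evaluated with $\sigma^+$ in place of $\sigma$. For deterministic $H$ with $\|H\|\le C$, exchangeability gives

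$$\mathbb E[u^TH\sigma^+(t)\,\phi^+]=p\,\mathbb E[(u^THv)\,U^+(t)\,\phi^+].\tag{10}$$

Dropping both superscripts on the left costs at most
$$\mathbb E|u^TH\vartheta(t)|+\sum_i\mathbb E|u^TH\sigma(t)|\,|u\cdot\vartheta(t_i)|.$$
This is $O_2(j\delta)$ by (1), since $|\sigma|\le B\sqrt p$ and $|\vartheta|\le B$. On the right we expand
$$\phi^+=\phi+\sum_i\partial_i\phi\;u\cdot\vartheta(t_i)+\rho,\qquad|\rho|\le j\sum_i(u\cdot\vartheta(t_i))^2.$$

The first term contributes $\mathbb E[\phi\,u^TH\,p\langle vU^+(t)\rangle]$. By (8), Lemma 4(b) and (3), this equals
$$\mathbb E\big[\phi\,u^TH\big(\bar m+\bar M(\sigma-\bar m)\big)(t)\big]+O_2(\sqrt\delta).$$

For the other terms, note that $p\,\mathbb E|(u^THv)e|\le C(p\,\mathbb Ee^2)^{1/2}$ for each $u$. Any factor $e=O_2(\delta/\sqrt p)$ thus contributes $O_2(\delta)$. By (1), this bounds the contribution of $\rho$ by $O_2(j^2\delta)$. By Lemma 3(a) and (8), it also lets us replace $U^+(t)\vartheta(t_i)$ by $U(t)\sum_{s\in k}\mathcal G(t_i,s)vf_s$. The middle term becomes
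$$\sum_i\int ds\;\mathbb E\big[\partial_i\phi\;u^T\mathcal G(t_i,s)\Lambda^\sigma(s,t)H^Tu\big].$$
Replace $\Lambda^\sigma$ by its mean (Lemma 4(a)), then $\mathcal G$ by $\bar G$ (Lemma 3(c)), and then $\bar G$ by $\tilde G$. Each step costs $O_2(j\sqrt\delta)$. Equation (10) now reads

$$\mathbb E\big[\phi\,u^TH\big((I-\bar M)(\sigma-\bar m)\big)(t)\big]=\sum_i\mathbb E\,p\big\langle(u^THv)U(t)\;u\cdot\tilde\Delta(t_i)\big\rangle\;\mathbb E\partial_i\phi+O_2(j^2\sqrt\delta).$$

The inverse of $I-\bar M$ is the identity plus a Volterra operator with a deterministic kernel $H(t,r)$ of bounded operator norm. Take the last equation at time $t$ with $H=I$, and add its integral over times $r<t$ with $H=H(t,r)$. The left side becomes $\mathbb E[\zeta(t)\phi]$, and on the right $vU$ becomes $\tilde\Delta$. ∎

Given $v$, let $z$ be a centred Gaussian process with covariance $v^T\bar D(t,t')v$. Fix the clock, take $u=v$, and evaluate a regular $\psi$ at $h=v\cdot\bar m+\sqrt\lambda\,\zeta+\sqrt{1-\lambda}\,z$. Gaussian integration by parts gives
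$$\frac d{d\lambda}\mathbb E_{\sigma,z}\psi=\frac1{2\sqrt\lambda}\sum_s\mathbb E_{\sigma,z}\Big[\zeta(s)\partial_s\psi-\sqrt\lambda\sum_{s'}v^T\bar D(s,s')v\;\partial_s\partial_{s'}\psi\Big].$$
At fixed $z$, Lemma 5 applies to $\phi=C^{-1-\kappa}\partial_s\psi$. Integrating over $\lambda$ yields

$$\Big(\mathbb E_{v,y}\big|\mathbb E_\sigma\psi(v\cdot\sigma)-\mathbb E_z\psi(v\cdot\bar m+z)\big|^2\Big)^{1/2}\lesssim C^{1+\kappa}\sqrt\delta.\tag{11}$$

## 4. Effective single pattern process

The order parameters are a vector $m(t)\in\mathbb R^N$ and two $N\times N$ matrices $G(t,s)$ and $D(t,s)$, with $G(t,s)=0$ for $t\le s$. Draw one example $(v,y)$ and its clock $k$. Given these, let $z$ be a centred Gaussian process with covariance $v^TD(t,s)v$. The effective process is

$$h(t)=v\cdot m(t)+z(t),\qquad x(t)=h(t)+\sum_{s\in k}\big(v^TG(t,s)v\big)f_s,\qquad f_s=F(s,x(s),y).\tag{12}$$

From now on $\langle\cdot\rangle$ includes the average over $z$. Put
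$$U(t)=\sum_{s\in k,\,s<t}f_s,\qquad\Delta(t)=\sum_{s\in k}G(t,s)vf_s,\qquad M(t,s)=p\Big\langle vv^T\frac{\partial U(t)}{\partial h(s)}\Big\rangle_s.$$
The closed equations are

$$\begin{aligned}m(t)&=p\langle vU(t)\rangle,\\ G(t,s)&=I+\int_s^tM(t,r)G(r,s)\,dr\qquad(t>s),\\ D(t,t')&=p\langle\Delta(t)\Delta(t')^T\rangle.\end{aligned}\tag{13}$$

They are deterministic and involve only the law of one example.

**Theorem.** *Assume (1), and let $F$ and $\varphi$ be as in section 2. Equations (12) and (13) have exactly one bounded measurable solution on $[0,T]$. It satisfies $|m|\le C\sqrt p$ and $\|G\|,\|D\|\le C$.*

*Let $\sigma$ be given by (2) with $p$ examples, and let $\tau$ be a deterministic vector with $|\tau|^2\le Kp$. For every $\varepsilon>0$ and all times in $[0,T]$, each of the differences*

$$E_{\rm tr}-\big\langle\varphi((x(t_i))_i,y)\big\rangle,\qquad E_{\rm gen}-\big\langle\varphi((h(t_i))_i,y)\big\rangle,$$

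$$\frac{\tau\cdot(\sigma(t)-m(t))}p,\qquad\frac{\sigma(t)\cdot\sigma(t')-m(t)\cdot m(t')-\operatorname{tr}D(t,t')}p$$

*has root mean square at most $C_\varepsilon\,p^{-\beta/4+\varepsilon}$. The constant depends only on $K,\beta,T,\ell$ and $\varepsilon$.*

*Proof.* As in section 3.3, we denote the full system by $\sigma^+$. Consider triples $\mathsf q=(m,G,D)$ for which $v^TDv$ is a covariance kernel for every $v$. Define $\mathcal T\mathsf q=(m^*,G^*,D^*)$ by the right-hand sides of (13), computed from the process (12) of $\mathsf q$, but with $G^*$ in place of $G$ in $\Delta$. Thus

$$D^*(t,t')=\mathbb E_k\sum_{s,s'\in k}G^*(t,s)\;p\,\mathbb E_{v,y,z}[vv^Tf_sf_{s'}]\;G^*(t',s')^T.\tag{14}$$

The middle factor has operator norm at most $K^3$.

*Step 1: an invariant set.* We use a Laplace transform majorant, as in [3]. Starting from $\Gamma=1$, iterate the increasing map
$$\Gamma\mapsto1+K\cdot1*\sum_{n\ge1}(K\Gamma)^{*n},$$
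where $*$ is convolution on $[0,\infty)$. At $\lambda=2K(K+1)$, the bound $2/\lambda$ on the Laplace transform is preserved. The iterates are non-decreasing functions, so they converge to a fixed point with $\Gamma(t)\le2e^{\lambda t}$.

The derivative $\partial_rU(t)$ is a sum over chains $r=s_1<\dots<s_n<t$ in $k$. Each chain carries $n$ factors $F'$ and the factors $v^TG(s_{i+1},s_i)v$. By Mecke's formula and (1), the bound $\|G(t,s)\|\le\Gamma(t-s)$ is therefore inherited by $G^*$. Also $|m^*|\le C\sqrt p$ by (3), and $\|D^*\|\le C$ by (14).

*Step 2: contraction.* Put
$$d_t(\mathsf q_1,\mathsf q_2)=p^{-1/2}\sup_{s,s'\le t}\big(|m_1-m_2|(s)+|G_1-G_2|(s,s')+|D_1-D_2|(s,s')\big).$$
Suppose $\|G_1\|,\|G_2\|\le C$. Fix the clock and interpolate linearly between the two triples. The derivative of a Gaussian average with respect to the covariance is half the average of the Hessian. With (3), this gives for regular $\psi$

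$$\big(\mathbb E_{v,y}|\mathbb E_z\psi_{\mathsf q_1}-\mathbb E_z\psi_{\mathsf q_2}|^2\big)^{1/2}\le C^{1+\kappa}d_r(\mathsf q_1,\mathsf q_2),\tag{15}$$

where $r$ is the latest time at which $\psi$ uses the process. In the formulas for $\mathcal T\mathsf q$ up to time $t$, this $r$ is a point of the clock below $t$. We apply (3) at fixed clock, average with Mecke's formula, and treat $m^*$, $G^*$ and (14) in turn. The result is

$$d_t(\mathcal T\mathsf q_1,\mathcal T\mathsf q_2)\le C\int_0^td_r(\mathsf q_1,\mathsf q_2)\,dr.\tag{16}$$

A power of $\mathcal T$ is thus a contraction on the complete space of bounded measurable triples with $\|G(t,s)\|\le\Gamma(t-s)$. This gives a solution $\mathsf q$ with the stated bounds. Any other bounded solution satisfies (16) together with $\mathsf q$, for some constant, and so equals $\mathsf q$.

*Step 3: an approximate solution.* Let $\bar{\mathsf q}=(\bar m,\bar G,\bar D)$, and let $\approx$ mean a difference of norm $\lesssim\sqrt{p\delta}$. By (11) and (3), the process of $\bar{\mathsf q}$ has $m^*\approx\mathbb E\,p\langle vU\rangle$, computed with $h=v\cdot\sigma$, and $M\approx\bar M$. Lemma 4(b,c) then gives $m^*\approx\bar m$ and $G^*\approx\bar G\approx\tilde G$. Using (11) in the middle factor of (14) gives $D^*\approx\bar D$. Hence $d_T(\bar{\mathsf q},\mathcal T\bar{\mathsf q})\lesssim\sqrt\delta$.

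Since $\|\bar G\|\le C$, the constant in (16) is independent of $p$. Gronwall's inequality yields

$$d_T(\bar{\mathsf q},\mathsf q)\lesssim\sqrt\delta.\tag{17}$$

*Step 4: means.* By exchangeability, $\mathbb EE_{\rm tr}=\mathbb E\varphi((x^+(t_i))_i,y)$. Equations (8), (11), (15) and (17) identify this mean up to an error $\lesssim\sqrt\delta$. For $E_{\rm gen}$, replacing $\sigma^+$ by $\sigma$ costs $O_2(p^{-1/2})$, and then (11), (15) and (17) apply. The mean of the third difference is controlled directly by (17) and Lemma 3(a).

For the fourth difference, exchangeability and (8) give
$$p^{-1}\mathbb E\,\sigma^+(t)\cdot\sigma^+(t')=\mathbb E\,U^+(t)x^+(t')=\mathbb E\,U(t)\Big[v\cdot\bar m(t')+\zeta(t')+\sum_{s\in k}g(t',s)f_s\Big]+O_2(\delta),$$
in the notation of section 3. Lemma 5 replaces $U(t)\zeta(t')$ by $\sum_{s\in k}\partial_sU(t)\,v^T\bar D(s,t')v$. Each term is now a regular function times a coefficient $v\cdot\bar m$, $v^T\bar Dv$ or $v^T\bar Gv$. These coefficients are $O_2(1)$, and are within $O_2(\sqrt\delta)$ of those of $\mathsf q$. By (11), (15) and Cauchy–Schwarz, the mean is, up to an error $\lesssim\sqrt\delta$,
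$$\frac1p\Big[m(t)\cdot m(t')+\int_0^t\operatorname{tr}M(t,s)D(s,t')\,ds+p\langle U(t)\,v\cdot\Delta(t')\rangle\Big].$$
The last two terms in the bracket add up to $\operatorname{tr}D(t,t')$, because $\Delta=vU+M\Delta$.

*Step 5: self-averaging.* By Taylor's formula and Lemma 1, adding the last example changes each of the four observables by
$$p^{-1}\Big(\sum_iw_i\cdot\vartheta(t_i)+\rho\Big),\qquad|w_i|\le B\sqrt p,\quad|\rho|\le B.$$
The sum runs over the times in the observable, and the $w_i$ are independent of the added example. By Lemma 3(a) and (1), this change is $O_2(\delta/\sqrt p)$. By (4) the fluctuations are $O_2(\delta)$. Since $\sqrt\delta=p^{-\beta/4}$, the theorem follows. ∎

### 4.1. Discrete time and weight decay

In [1] the examples are drawn uniformly at discrete steps, and the weights decay:
$$\sigma_j=\lambda\sigma_{j-1}+v_jF(v_j\cdot\sigma_{j-1},y_j),\qquad\lambda=1-\gamma/p.$$
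Let $\gamma\ge0$ be fixed and $\sigma_0$ deterministic, with $|\sigma_0|^2\le Kp$. Run (2) up to time $T+1$, with the same order of presentations and the rule
$$e^{\gamma t}F\big(e^{-\gamma t}(v\cdot\sigma_0+x),y\big).$$
There are at least $pT$ presentations, except with exponentially small probability.

The sequence $\lambda^{-j}\sigma_j-\sigma_0$ obeys the same recursion as (2), with the rule $\lambda^{-j}F(\lambda^{j-1}(v\cdot\sigma_0+x),y)$. By Doob's inequality, $\max_j|r_j-j/p|\le B/\sqrt p$. Since $|\mathbf x|+|V\sigma_0|\le B\sqrt p$, the two rules evaluated at $\mathbf x$ differ by a vector of norm at most $B$. By Lemma 2, so do the two weight vectors after equally many presentations.

The number of presentations before time $t$ is within $B\sqrt p$ of $pt$, and that many steps move the weights by at most $Bp^{1/4}$. Therefore
$$\big|\sigma_{\lfloor pt\rfloor}-e^{-\gamma t}(\sigma_0+\sigma(t))\big|\le Bp^{1/4}.$$
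This changes the observables by $O_2(p^{-1/4})$. The theorem thus describes the discrete iteration with the same rate.

### 4.2. Lipschitz learning rules

The Hebb rule is covered by the theorem as it stands. The linear, Adaline and Adatron rules are Lipschitz in $x$ but unbounded, and the last has a kink.

**Corollary.** *Let $\beta=1$. Suppose only that $F$ is $K$-Lipschitz in $x$, with $|F(t,0,y)|\le b(y)$ and $\mathbb Eb^4\le K$. For $0<\lambda<1$, obtain $F_\lambda$ by clipping $F$ at $\pm1/\lambda$ and mollifying on the scale $\lambda$. Then $E_{\rm tr}$ and $E_{\rm gen}$ for (2) differ from the predictions of (12) and (13) for $F_\lambda$ by at most*
$$C\lambda+C_{\lambda,\varepsilon}\,p^{-1/4+\varepsilon}$$
*in root mean square, with $C$ independent of $\lambda$.*

*Proof.* By Lemma 1 we may restrict expectations to the event that the system concerned has $\|S\|\le C_0$. On this event the drift of $|\sigma|^4$ is at most $C|\sigma|^4+C(\sum_\mu b(y^\mu)^2)^2$. Hence $\mathbb E|\sigma|^4\le Cp^2$, and $\mathbb E(v\cdot\sigma)^4\le C$ for a fresh pattern.

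When that example is added, the drift of $|\vartheta|^4$ is at most $C(|\vartheta|^4+b(y)^4+(v\cdot\sigma)^4)$. So the training fields, and the values of $F$ at them, have bounded fourth moments.

Now $|F-F_\lambda|\le K\lambda+\lambda F^2$, and $F_\lambda$ is $K$-Lipschitz. If $\sigma_\lambda$ is trained with $F_\lambda$ and the same clocks, the drift of $|\sigma-\sigma_\lambda|^2$ is at most
$$C|\sigma-\sigma_\lambda|^2+C\sum_\mu(F-F_\lambda)^2(t,v^\mu\cdot\sigma,y^\mu).$$
Thus $\mathbb E|\sigma-\sigma_\lambda|^2\le C\lambda^2p$, and the theorem applies to $F_\lambda$. ∎

### 4.3. Uniform binary patterns

Let $p=\alpha N$, let $\xi$ be uniform on $\{-1,1\}^N$, and let $y=\tau\cdot v$ with $\tau=(1,\dots,1)$. By uniqueness, the solution of (13) is invariant under permutations of the components. Hence $m=R\tau$, while $G$ and $D$ equal $G_0I$ and $D_0I$ plus bounded multiples of $\tau\tau^T/N$. These extra terms change the kernels in (12) by $O(y^2/N)$.

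Take normalized traces in (13) and use (15), or rather its proof, to drop the extra terms. With $\langle z(t)z(t')\rangle=D_0(t,t')$ and $(G_0f)(t)=\sum_{s\in k}G_0(t,s)f_s$, we obtain up to errors $O(1/N)$

$$x=Ry+z+G_0f,\qquad R(t)=\alpha\langle yU(t)\rangle,$$
$$G_0(t,s)=1+\alpha\int_s^t\langle\partial_rU(t)\rangle_r\,G_0(r,s)\,dr,\qquad D_0(t,t')=\alpha\langle(G_0f)(t)\,(G_0f)(t')\rangle.$$

Here $y$ is a normalized binomial variable, which is asymptotically standard normal. These are the equations of [1], integrated in time and written in epochs.

### 4.4. Structured and sparse patterns

If $F$ depends on $y$ alone, (13) is solved by
$$G=I,\qquad m(t)=tp\,\mathbb E[vF],\qquad D(t,t)=(t+t^2)\,p\,\mathbb E[vv^TF^2].$$
We use this solution in two examples with $p=\alpha N$.

First let $\xi=(\omega,\chi\omega)$, where $\omega$ is uniform on $\{-1,1\}^{N/2}$ and $\chi$ is an independent uniform sign. These binary patterns have the same mean and covariance as those of section 4.3, and satisfy (1) with $\beta=1$. For $F=y=(1+\chi)/2$ we find
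$$m=0,\qquad v^TD(t,t)v=\alpha(t+t^2)\,y.$$
Half of the patterns feel a noise of order one, and the others feel none. No pattern-independent covariance describes this system.

Next let $v$ have $n_0$ non-zero entries $\pm n_0^{-1/2}$, with uniform positions and signs. The first two conditions in (1) hold for every $n_0$, while
$$\alpha/n_0\le\sup_{|u|=1}p\,\mathbb E(u\cdot v)^4\le3\alpha/n_0.$$
The theorem therefore applies whenever $n_0\ge N^\beta$ for some $\beta>0$.

Conversely, take $F=1$ and $t>0$. The true test field lies in $\mathbb Z/n_0$, whereas $h(t)$ is centred Gaussian with variance $\alpha(t+t^2)$. For the test function $\varphi(x)=(2\pi n_0)^{-4}\cos(2\pi n_0x)$, the error in $E_{\rm gen}$ is exactly
$$(2\pi n_0)^{-4}\big(1-e^{-2\pi^2n_0^2\alpha(t+t^2)}\big).$$
Within this family, the effective process is thus accurate to a power of $p$ if and only if the fourth moment condition holds for some $\beta>0$. For bounded $n_0$ the error does not vanish at all.

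## 5. Conclusion

The reduction of on-line learning to one pattern does not rest on independent components or on the concentration of quadratic forms. The moment condition (1) is enough, provided that the response and the covariance are kept as matrices and each pattern samples them in its own direction. The scalar order parameters of [1] reappear when symmetry makes these matrices nearly proportional to the identity.

Several questions are not settled here. The exponent $\beta/4$ is not claimed to be optimal. We treated one student vector with weight decay, whereas [7] allows several vectors and other regularizers for patterns with independent components. Our stability estimates do not cover the perceptron rule, which is discontinuous in $x$. Finally, the constants depend on $T$, so the theorem does not decide the stationary state approximation proposed in [1].
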